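# From 1/7 to 0.653: Polynomial-Time Spectrum Auctions With a Differentially Private Price

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The DEAR auction of Zhu, Li, Wu, Shin and Chen sells $c$ channels at a differentially private price to bidders with unit-disk interference areas. Up to a logarithmic additive loss, it earns $1/7$ of the optimal single-price revenue. For unrestricted $c$, the best published polynomial-time ratio that we know of, even without privacy, is the greedy bound $1-1/e$.

We construct a polynomial-time, universally truthful auction with a private price. Its ratio is arbitrarily close to $1-\frac{\ln 2}{2}>0.653$, again up to a logarithmic additive loss. Given $(1+\ln 2)c$ channels, its ratio against the $c$-channel optimum is arbitrarily close to $1$. The same method gives a randomized algorithm that colors a unit disk graph, given by its points, with asymptotic ratio arbitrarily close to $1+\ln 2<1.694$ and absolute ratio below $2$. The best published ratio that we know of is $2.0483$. The main tool is a way of splicing many feasible channel assignments into new ones.

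**Keywords:** Spectrum Auction, Differential Privacy, Unit Disk Graph, Coloring

## 1. INTRODUCTION

A seller of spectrum can lease one channel to many bidders, provided that they are far enough apart. Her revenue therefore depends on a geometric packing problem as well as on the price.

Zhu et al. [1] showed how to keep the price differentially private in this setting. Their mechanism, DEAR, colors a hexagonal tiling with seven colors and serves a single color class. It earns $OPT/7$ minus a logarithmic term, where $OPT$ is the optimal single-price revenue. We ask how far this fraction can be raised in polynomial time.

When the number of channels $c$ is constant, the packing problem can be solved almost optimally. When $c$ is part of the input, filling the channels greedily gives a ratio approaching $1-1/e$. With $\kappa c$ channels, the same analysis gives $1-e^{-\kappa}$, which never reaches $1$. It uses geometry within each channel, but treats different channels as arbitrary sets.

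We show that geometry also helps across channels. Our mechanism, SPLICE (**S**ingle **P**rice, **LI**near programming and **C**hannel **E**xchange), fills some channels at random from a fractional allocation. It builds the others by combining bidders from *different* feasible assignments. Planarity guarantees that many such combinations are free of interference.

Our contributions are listed below. Positions are public, and $\eta>0$ is any small constant.

- SPLICE is universally truthful and has an $\epsilon$-differentially private price. It earns at least $(1-\frac{\ln2}{2}-\eta)OPT-\ln|\mathbb P|/\min\{\epsilon,\eta/3\}$ in expectation, where $\mathbb P$ is the set of prices. The coefficient of $OPT$ grows linearly with the supply, and reaches $1-\eta$ at $(1+\ln2)c$ channels.
- All bidders can be served, in expected polynomial time, with at most $\min\{2\chi-1,\ (1+\ln2+\eta)\chi_f+O_\eta(1)\}$ channels. Here $\chi$ and $\chi_f$ are the chromatic and fractional chromatic numbers of the conflict graph.
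- Both bounds improve for polygonal interference areas (Table 1).
- An example shows that our splicing lemma is tight for disks. Excluding that one example as an induced subgraph raises the revenue ratio for disks to $0.729$.

| Interference area | $\theta$ | Revenue ratio $1-\theta\ln(1/\theta)$ | Channel factor $1+\ln(1/\theta)$ |
|---|---|---|---|
| Disk | $1/2$ | $0.6534\ldots$ | $1.6931\ldots$ |
| Fixed centrally symmetric convex polygon | $2/3$ | $0.7296\ldots$ | $1.4054\ldots$ |
| Square | $3/4$ | $0.7842\ldots$ | $1.2876\ldots$ |

*Table 1: Guarantees, up to $\eta$ and the additive terms above.*

As in the privacy proof of [1], the protected output is the price, not the set of winners. We do not prove that the ratios in Table 1 are optimal.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents and analyzes SPLICE. Section 5 treats budgets and coloring, Section 6 gives the tight example, and Section 7 concludes.

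## 2. RELATED WORK

Private spectrum auctions have also been studied with known value distributions [2], in other models of secondary markets [3], and as double auctions [4].

Once the price is fixed, winner determination is the maximum $c$-colorable induced subgraph problem. On unit disk graphs, the case $c=1$ has an approximation scheme [5] based on shifted grids [6]. Repeating it greedily gives $1-1/e-\eta$ for every $c$; see [7, Theorem 5] and [8].

For coloring unit disk graphs, ratio $3$ is classical [9, 10]. Recently, da Fonseca and Dutta [11] obtained a randomized $2.0483$-approximation by comparing with the fractional chromatic number.

We borrow several ideas:

- Random rounding followed by an algorithm that benefits from a random residual instance is the framework of Bansal, Caprara and Sviridenko [12]. Factors of the form $1+\ln r$ come from there.
- The planarity of the intersection graph of two packings underlies geometric local search [13].
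- Pachter and Kim [14] applied the Lucchesi–Younger theorem [15] to alternating cycles in planar bipartite graphs, as we do in Lemma 2.
- Our shifting of bands resembles linear grouping in bin packing [16].
- Rejecting bidders who can influence the price is a form of cross-checking [17].
- The saving of one color in $2\chi-1$ is the hiding trick of [18].

Our new ingredient is Lemma 3, which combines planarity with Ramsey's theorem. It shows that a random $p$-fraction of a fractionally $c$-colorable set of disks in a bounded region needs only about $2pc$ channels.

## 3. PRELIMINARIES

### 3.1 Auction Model

There are $c$ identical channels and $n$ bidders at public rational positions in the plane, which may coincide. Two bidders *interfere* if their distance is at most $1$ in a fixed norm. The unit ball of the norm lies in $[-1,1]^2$ and has one of three shapes:

- the Euclidean disk, which is the model of [1] after rescaling ($g=2$);
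- a centrally symmetric convex polygon with algebraic vertices ($g=3$);
- the square $[-1,1]^2$ ($g=4$).

Using the value of $g$ attached to the shape, we define
$$\theta=1-\frac1g,\qquad \kappa^*=1+\ln\frac1\theta,\qquad \Gamma(\kappa)=1-\theta(\kappa^*-\kappa).$$
Thus $\Gamma(1)$ is the revenue ratio in Table 1, and $\Gamma(\kappa^*)=1$.

A set of bidders is *independent* if no two of them interfere. The users of each channel must form an independent set. Let $\alpha_c(U)$ be the largest number of bidders in $U$ that $c$ channels can serve.

Bidder $i$ wants one channel. Her valuation $v_i$ and her bid $b_i$ lie in a finite public set $\mathbb P\subset(0,1]$. Her utility is the value she receives minus her payment. The bidders *eligible* at price $\rho$ are $A_\rho=\{i:b_i\ge\rho\}$, and
$$OPT=\max_{\rho\in\mathbb P}\rho\,\alpha_c(A_\rho).$$
The benchmark always uses $c$ channels, even when the mechanism has more. Polynomial time means polynomial in the input length and $c$, for fixed $\eta$ and a fixed shape. As in [1], we ignore numerical precision when sampling the price.

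### 3.2 Solution Concepts and Tools

**DEFINITION 1.** *The price is $\epsilon$-differentially private if changing, adding or removing one bid changes the probability of each price by a factor of at most $e^\epsilon$.*

**DEFINITION 2.** *An auction is universally truthful if truthful bidding is a dominant strategy for every outcome of its random choices.*

**(1) Exponential mechanism [19].** Given scores $Q(\rho)$, this mechanism selects $\rho$ with probability proportional to $e^{\epsilon Q(\rho)}$. Equivalently, it maximizes $\epsilon Q(\rho)+G_\rho$, where the $G_\rho$ are independent standard Gumbel variables. The entropy of the selected price equals $\ln\sum_\rho e^{\epsilon Q(\rho)}-\epsilon E[Q]$ and is at most $\ln|\mathbb P|$. Hence
$$E[Q]\ge\max_\rho Q(\rho)-\ln|\mathbb P|/\epsilon.\tag{1}$$

**(2) Lucchesi–Younger theorem, planar form [15].** Consider a planar digraph with nonnegative integer arc capacities. The minimum capacity of an arc set that meets every directed cycle equals the maximum number of directed cycles, repetitions allowed, that use no arc more often than its capacity.

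**(3) Moser–Tardos theorem [20].** Consider finitely many events determined by independent random variables. Suppose that each event shares variables with at most $d$ others and has probability at most $1/(e(d+1))$. Then repeatedly resampling the variables of an event that occurs reaches an outcome in which none occurs. The expected number of resamplings is linear in the number of events.

## 4. SPLICE

Fix $\eta\in(0,1/4]$ and $\kappa\in[1,\kappa^*]$. SPLICE uses $\lfloor\kappa c\rfloor$ channels, so $\kappa=1$ is the original problem.

### 4.1 Design Rationale

**(1) Random filling.** Suppose that each channel receives a random independent set from a fractional allocation. Early channels are used almost fully. Later ones are increasingly wasted on bidders who already hold a channel.

**(2) Splicing.** Write many similar independent sets as the rows of a table, with one column for each small cell of the plane. We want to choose an unserved bidder from each column separately. Such a choice may create interference. We will show that it creates none if we keep a suitable $\theta$-fraction of the columns and visit them in a suitable order, moving down the table as we go.

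A spliced channel thus has efficiency $\theta$, however many bidders have already been served. SPLICE switches to splicing when the efficiency of random filling falls to $\theta$.

### 4.2 Design Details

Let $\epsilon_0=\min\{\epsilon,\eta/3\}$ and $\ell=\lceil 6/\eta\rceil$. Let $c_1$ be the constant from Lemma 4 below.

**Step 1: Division into Windows**

For $s\in\{0,\dots,\ell-1\}$, the *windows of shift $s$* are the squares
$$[s+a\ell+1,\ s+(a+1)\ell)\times[s+b\ell+1,\ s+(b+1)\ell),\qquad a,b\in\mathbb Z.$$
Bidders in different windows of the same shift do not interfere. Each bidder lies in a window for at least $\ell-2$ shifts. SPLICE chooses $s$ uniformly at random.

We divide every window into $k$ *cells* of diameter at most $1$, where $k$ depends only on $\ell$ and the shape. An independent set has at most one bidder in each cell.

**Step 2: Price Selection**

Let $U$ be a set of bidders in one window. A *fractional allocation* gives a weight $z_I\ge0$ to each independent set $I\subseteq U$, including the empty set, such that
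$$\sum_I z_I=c,\qquad y_v:=\sum_{I\ni v}z_I\le1\quad(v\in U).$$
Its *value* is $\sum_v y_v$, which is at most $kc$. The maximum value $F(U)$ is the optimum of a linear program with at most $(n+1)^k$ variables. It satisfies $F(U)\ge\alpha_c(U)\ge\min\{|U|,c\}$.

Let $V=F$ if $c\ge c_1$. Otherwise let $V=\alpha_c$, which exhaustive search computes in polynomial time within a window. SPLICE uses the score
$$Q(\rho)=\rho\sum_{W\text{ of shift }s}V(A_\rho\cap W)$$
and selects the price $\rho$ that maximizes $\epsilon_0Q(\rho)+G_\rho$.

**Step 3: Channel Allocation**

In each window $W$, let $U=A_\rho\cap W$. If $c<c_1$ or $|U|\le c$, SPLICE uses an optimal allocation of $c$ channels. Otherwise it computes an optimal fractional allocation $z$ and runs two phases.

- *Random filling.* Draw $T=\lfloor c\ln(1/\theta)\rfloor$ sets independently, each equal to $I$ with probability $z_I/c$. Give each set its own channel. A bidder drawn several times keeps her first channel.
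- *Splicing.* Run Algorithm 1 on the set $R$ of unserved bidders, with $p=(1-1/c)^T$. Keep its $\lfloor\kappa c\rfloor-T$ most populated channels, or all of them if there are fewer.

**Step 4: Charging**

A bidder is *pivotal* if two of her possible bids lead to different prices, with the other bids and the random choices held fixed. Pivotal bidders receive nothing. Every other bidder served in Step 3 keeps her channel and pays $\rho$.

**The splicing procedure**

The *type* of an independent set $I$ records the set $C$ of cells that it occupies. We write $x_u$ for the position of its bidder in cell $u\in C$.

If the unit ball is a polygon or the square, the type records more. Write the ball as $\{x:\varphi(x)\le1\text{ for all }\varphi\in\Phi\}$, with one linear functional for each side. The type then also specifies, for all distinct $u,v\in C$, a functional $\varphi_{uv}=-\varphi_{vu}\in\Phi$ with $\varphi_{uv}(x_v-x_u)>1$. In every case the number of types is bounded by a constant.

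Let $I=(x_u)$ and $I'=(x'_u)$ have the same type. Their *exchange digraph* $H(I,I')$ has vertex set $C$. For $u\ne v$, it has an arc $u\to v$ exactly when $\|x'_u-x_v\|\le1$. A set of cells is *acyclic* if it contains no directed cycle.

Lemma 2 will supply a constant $q$ such that every exchange digraph has acyclic sets $S_1,\dots,S_q$ that cover each vertex exactly $\theta q$ times. The algorithm also has constant integer parameters $D,M,\lambda$, and we put $L=\lambda D\theta q$.

> **Algorithm 1: Splicing**
>
> *Input:* a fractional allocation $z$ on $U$, a number $p\in(0,1]$, and a set $R\subseteq U$.
>
> 1. **Rows.** Draw $Dc$ sets independently from the distribution $z/c$, and call them rows. Delete each bidder from all but the first $D$ rows that contain her.
> 2. **Groups.** A group is a subsequence of $LM$ rows of one type in which $H(I,I')$ is the same digraph $H$ whenever $I$ precedes $I'$. By Ramsey's theorem, there is a constant $K$ such that any $K$ rows contain a group. Extract disjoint groups, searching $K$ rows at a time, until fewer than $K$ rows remain. Discard those rows.
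> 3. **Blocks.** Cut each group into $M$ bands of $L$ consecutive rows, and take the sets $S_1,\dots,S_q$ of its digraph. For each band $i$, each $j\le q$ and each $u\in S_j$, create a block $(i,u,j)$ of $L$ tickets. The block has one ticket for each row of the band, held by that row's bidder in cell $u$.
> 4. **Lottery.** A bidder holds at most $D\theta q=L/\lambda$ tickets. Independently of the others, each bidder in $R$ activates at most one of her tickets, choosing each with probability $\lambda/L$.
> 5. **Bundles.** In each group, number the cells of $S_j$ by ranks $r_j(u)\in\{0,\dots,|S_j|-1\}$, so that arcs within $S_j$ go from lower to higher rank. For $t=1,\dots,M$, the bundle $(j,t)$ consists of the blocks $(t+r_j(u),u,j)$ with $u\in S_j$ and $t+r_j(u)\le M$.
> 6. **Channels.** Give each bundle $\lfloor p\lambda\rfloor$ channels of its own. In every block of the bundle, hand these channels to holders of activated tickets, one each, until the channels or the holders run out.

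### 4.3 Analysis

We treat privacy, truthfulness and revenue in turn.

**THEOREM 1.** *The price of SPLICE is $\epsilon$-differentially private.*

PROOF. Adding a bidder to $U$ cannot lower $V(U)$. It raises $V(U)$ by at most $1$, because deleting her from an integral or fractional allocation loses at most $1$.

Fix the shift. Raising or adding a bid therefore increases each score $Q(\rho)$ by an amount in $[0,1]$. Each weight $e^{\epsilon_0Q(\rho)}$, and also the sum of the weights, grows by a factor in $[1,e^{\epsilon_0}]$. So each probability changes by a factor in $[e^{-\epsilon_0},e^{\epsilon_0}]$. Lowering or removing a bid is the reverse operation. □

**THEOREM 2.** *SPLICE is universally truthful, and no winner pays more than her bid.*

PROOF. Fix the random choices and the bids of everyone except $i$. Whether $i$ is pivotal does not depend on her own bid. If she is pivotal, her utility is always zero.

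Otherwise the price $\rho$ is fixed. A bid below $\rho$ gives utility zero. All bids of at least $\rho$ produce the same eligible set, and hence the same outcome for her, with utility $0$ or $v_i-\rho$. Bidding $v_i$ is therefore optimal. □

**THEOREM 3.** *For each shape in Section 3.1, and for fixed $\eta\in(0,1/4]$ and $\kappa\in[1,\kappa^*]$, SPLICE runs in polynomial time and uses at most $\lfloor\kappa c\rfloor$ channels without interference. Its expected revenue is at least*
$$(\Gamma(\kappa)-\eta)\,OPT-\frac{\ln|\mathbb P|}{\min\{\epsilon,\eta/3\}}.$$

The proof uses four lemmas.

**LEMMA 1.** *Every directed cycle of an exchange digraph has at least $g$ vertices.*

PROOF. There are no loops, which settles the disk. For the other shapes, put $\delta_u=x'_u-x_u$. Let $u\to v$ be an arc and let $\varphi=\varphi_{uv}$. Then $\varphi(x_v-x'_u)\le1$, whereas $\varphi(x_v-x_u)>1$ and $\varphi(x'_v-x'_u)>1$. Subtracting gives
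$$\varphi_{uv}(\delta_u)>0\quad\text{and}\quad\varphi_{uv}(\delta_v)>0.\tag{2}$$
So two arcs with a common vertex cannot have opposite functionals. As $\varphi_{vu}=-\varphi_{uv}$, there is no cycle of length two.

For the square, $\Phi$ consists of two pairs of opposite functionals. Any two arcs of a directed triangle have a common vertex, so two of its arcs have the same functional $\varphi$. Call them $u\to v$ and $v\to w$. Then $\varphi(x_w-x_u)>2$, and (2) gives $\varphi(x'_w-x_u)>2$. This contradicts the arc $w\to u$. □

**LEMMA 2.** *There is a multiple $q$ of $g$, depending only on $k$ and the shape, such that every exchange digraph has acyclic sets $S_1,\dots,S_q$ that cover each vertex exactly $\theta q$ times.*

PROOF. Let $H=H(I,I')$. Define a digraph $B$ on the disjoint union of $I$ and $I'$. It has a *cell arc* $x_u\to x'_u$ for each $u\in C$, and an arc $x'_u\to x_v$ for each arc $u\to v$ of $H$. Every arc of $B$ joins points at distance at most $1$.

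We first check that $B$ is planar. If a point of $I$ coincides with a point of $I'$, independence implies that the two form a component of $B$. Set such components aside and draw the remaining arcs as segments.

Suppose that segments $aa'$ and $bb'$ meet, where $a\ne b$ are in $I$ and $a'\ne b'$ are in $I'$. The triangle inequality through the common point gives
$$2<\|a-b\|+\|a'-b'\|\le\|a-a'\|+\|b-b'\|\le2,$$
a contradiction. If two segments with a common endpoint overlapped, their other endpoints would be at distance at most $1$, which also contradicts independence. Every vertex lies on a cell arc, so these cases also exclude a vertex inside a segment. The drawing is therefore planar.

Now give the cells nonnegative integer weights $w_u$, with total $w(C)$. Give the cell arc of $u$ capacity $w_u$, and give all other arcs capacity $w(C)+1$. Directed cycles of $B$ correspond to those of $H$, so by Lemma 1 each uses at least $g$ cell arcs. A packing of cycles thus has at most $w(C)/g$ members.

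By the Lucchesi–Younger theorem, some arc set of capacity at most $w(C)/g$ meets all directed cycles. It can contain only cell arcs. Deleting the corresponding cells from $H$ leaves an acyclic set of weight at least $\theta w(C)$.

This holds for all weights. By linear programming duality, there is a rational probability distribution on acyclic sets that includes each cell with probability at least $\theta$. There are finitely many digraphs on at most $k$ vertices, so one multiple $q$ of $g$ clears all denominators. This gives $q$ acyclic sets that cover each cell at least $\theta q$ times, and we delete surplus occurrences. □

Call a random set $R\subseteq U$ a *$p$-sample* if $\Pr[v\in R]\ge p$ for every $v\in U$, and
$$\Pr[v,v'\in R]\le\Pr[v\in R]\Pr[v'\in R]\quad\text{for all distinct interfering }v,v'.\tag{3}$$

**LEMMA 3 (Splicing).** *For every window size and every $\xi>0$, there are constants $D,M,\lambda,c_0$ with the following property. Let $c\ge c_0$, let $z$ be a fractional allocation of value $F$, and let $R$ be a $p$-sample for any $p\in(0,1]$. Then Algorithm 1, run with fresh randomness, creates no interference and uses at most $pc/\theta$ channels. In expectation it serves at least $pF-\xi c$ members of $R$.*

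PROOF. *Interference.* Take two bidders on a channel of the bundle $(j,t)$. They come from blocks with distinct cells $u,v\in S_j$, say with $r_j(u)>r_j(v)$. The ticket in cell $u$ then lies in a later band than the ticket in cell $v$. So the two bidders are at $x'_u$ and $x_v$, for rows $I$ and $I'$ of one group with $I$ preceding $I'$. If they interfered, $H$ would have an arc $u\to v$ from higher to lower rank, which is impossible.

*Channels.* There are at most $Dc/(LM)$ groups, each with $qM$ bundles. The number of channels is at most
$$\frac{Dc}{LM}\cdot qM\cdot p\lambda=\frac{pc}{\theta}.$$

*Bidders served.* Condition on the rows, which are independent of $R$. Let $X$ be the number of activated tickets in one block. The block has $L$ tickets, so $p\lambda\le E[X]\le\lambda$.

The variable $X$ is a sum of indicators, one for each distinct holder of a ticket in the block. These holders share a cell, so they interfere. By (3) and the independence of the lottery, the indicators have nonpositive covariances. Hence $\mathrm{Var}(X)\le\lambda$, and
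$$E[\min\{X,\lfloor p\lambda\rfloor\}]\ge\lfloor p\lambda\rfloor-E\big[|X-E[X]|\big]\ge p\lambda-2\sqrt\lambda.$$

Let $N\le kDc$ be the total size of the rows that belong to groups. There are $N\theta q/L=N/(\lambda D)$ blocks. For each group and each pair $(u,j)$, fewer than $k$ of the $M$ blocks lie outside all bundles. So the expected number of bidders served, given the rows, is at least
$$\frac ND\Big(p-\frac kM-\frac2{\sqrt\lambda}\Big)\ge\frac{pN}{D}-kc\Big(\frac kM+\frac2{\sqrt\lambda}\Big).\tag{4}$$

It remains to estimate $E[N]$. Before deletions, bidder $v$ occurs in $d_v\sim\mathrm{Bin}(Dc,y_v/c)$ rows. The expectation of a convex function of a binomial variable is convex in the success probability. The quantity $E[(d_v-D)^+]$ is zero at $y_v=0$ and at most $\sqrt D$ at $y_v=1$, so it is at most $y_v\sqrt D$. The discarded rows hold at most $kK$ further occurrences. Thus
$$E[N]\ge(D-\sqrt D)F-kK.$$

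Substituting in (4) and using $F\le kc$, the expected number served is at least
$$pF-kc\Big(\frac1{\sqrt D}+\frac kM+\frac2{\sqrt\lambda}\Big)-\frac{kK}D.$$
Choose $D,M,\lambda$ so that the middle term is at most $\xi c/2$. This fixes $K$. Then choose $c_0\ge 2kK/(\xi D)$. None of these constants depends on $p$. □

**LEMMA 4.** *There is a constant $c_1$ such that Step 3 serves, in expectation, at least $(\Gamma(\kappa)-\eta/3)V(U)$ bidders in each window.*

PROOF. If Step 3 uses an optimal allocation, it serves $V(U)$ bidders. Otherwise $V(U)=F(U)\ge c$, and we write $F=F(U)$.

Random filling serves $v$ with probability $1-(1-y_v/c)^T$. By concavity in $y_v$, this is at least $(1-p)y_v$. So this phase serves at least $(1-p)F$ bidders in expectation.

Each bidder remains unserved with probability at least $p$. No drawn set contains two interfering bidders $v,v'$. Both therefore remain unserved with probability
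$$\Big(1-\frac{y_v+y_{v'}}c\Big)^T\le\Big(1-\frac{y_v}c\Big)^T\Big(1-\frac{y_{v'}}c\Big)^T.$$
Hence $R$ is a $p$-sample.

Apply Lemma 3 with $\xi=\eta/6$. For $c\ge c_0$, Algorithm 1 serves at least $(p-\xi)F$ bidders in expectation, on at most $pc/\theta$ channels. The channels that we keep hold at least the fraction
$$f=\min\Big\{1,\frac{\lfloor\kappa c\rfloor-T}{pc/\theta}\Big\}$$
of these bidders. The two phases together serve at least $(1-p+fp-\xi)F$ bidders in expectation.

As $c\to\infty$, we have $p\to\theta$ and $f\to\kappa-\ln(1/\theta)$. So $1-p+fp\to\Gamma(\kappa)$, and any sufficiently large $c_1\ge c_0$ works. □

PROOF OF THEOREM 3. Feasibility follows from Lemma 3 and the separation of the windows. All parameters are constants, so every step takes polynomial time.

Fix the shift, and let $\Pr(\rho)$ be the probability of price $\rho$. Say that $\rho$ wins *clearly* if $\epsilon_0Q(\rho)+G_\rho$ exceeds the corresponding value for every other price by more than $\epsilon_0$. This is the event that $\rho$ would still win with its score lowered by $1$. Its probability is at least $e^{-\epsilon_0}\Pr(\rho)$.

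By the proof of Theorem 1, changing one bid moves all scores in the same direction by at most $1$. So nobody is pivotal after a clear win. By Lemma 4, the expected revenue for this shift is at least
$$e^{-\epsilon_0}\big(\Gamma(\kappa)-\eta/3\big)\sum_\rho\Pr(\rho)Q(\rho).$$
By (1), the sum is at least $\max_\rho Q(\rho)-\ln|\mathbb P|/\epsilon_0$.

Restricting an optimal allocation to the windows shows that the average of $\max_\rho Q(\rho)$ over the shifts is at least $(1-2/\ell)OPT$. Both $e^{-\epsilon_0}$ and $1-2/\ell$ are at least $1-\eta/3$, and the stated bound follows. □

## 5. EXTENSIONS

### 5.1 Multi-Demand Bidders with Budget Constraints

Suppose that bidder $i$ values every channel at $v_i$ and has a public budget $B_i$. Following [1], we replace her at each price $\rho\le b_i$ by $\min\{c,\lfloor B_i/\rho\rfloor\}$ virtual bidders at her position. These interfere with one another, so they receive different channels.

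We define $OPT$ and $Q$ with the virtual bidders, and select the price using the score $Q/c$. Step 4 is applied to the real bidders, who pay $\rho$ per channel.

**THEOREM 4.** *With public budgets, extended SPLICE respects all budgets, is universally truthful and has an $\epsilon$-differentially private price. Under the assumptions of Theorem 3, its expected revenue is at least $(\Gamma(\kappa)-\eta)OPT-c\ln|\mathbb P|/\epsilon_0$.*

PROOF. Bidder $i$ pays at most $\rho\lfloor B_i/\rho\rfloor\le B_i$. Changing her bid adds or removes at most $c$ virtual bidders at each price. It therefore moves all scores $Q/c$ in the same direction by at most $1$.

At a fixed price, all her eligible bids produce the same virtual bidders, and hence the same number of channels. The proofs of Theorems 1–3 now apply, with (1) used for $Q/c$. □

### 5.2 Serving Every Bidder

We next ask how many channels are needed to serve everyone. This is the coloring problem for the conflict graph, and it involves no bids.

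**THEOREM 5.** *Fix a shape from Section 3.1 and $\eta\in(0,1/4]$. There are a constant $C_\eta$ and a randomized algorithm with expected polynomial running time that, given the positions of $n\ge1$ bidders, serves all of them with at most*
$$\min\{2\chi-1,\ (\kappa^*+\eta)\chi_f+C_\eta\}$$
*channels. In particular, its absolute approximation ratio is bounded by a constant smaller than $2$.*

PROOF. In this proof, choose $\ell\ge3$ so that $\ell\kappa^*/(\ell-2)\le\kappa^*+\eta/3$, and use the windows of all $\ell$ shifts. Let $c$ be the least integer for which every window has a fractional allocation with all $y_v=1$. Linear programming finds $c$ and these allocations, and $c\le\lceil\chi_f\rceil\le\chi$. Put
$$\xi=\frac{\eta}{3\ell\, e\,(16\ell^2+1)},\qquad c_2=\max\{c_0,\ 3\ell/\eta\},$$
where $c_0$ is given by Lemma 3 for this $\xi$.

**Case 1: $c\ge c_2$.** For each shift, open $T=\lceil c\ln(1/\theta)/(\ell-2)\rceil$ channels. For each of these channels, every window of that shift independently draws a set from its distribution $z/c$. The union of the drawn sets is independent and receives the channel. Each bidder remains unserved with probability at most $(1-1/c)^{T(\ell-2)}\le\theta$.

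Every bidder also chooses, independently and uniformly, one of the windows that contain her. Let $R_W$ be the set of unserved bidders who choose $W$. Each bidder of $W$ belongs to $R_W$ with a known probability, which is at most $p:=\theta/(\ell-2)$. Condition (3) holds as in Lemma 4, because the channels are filled independently and none receives two interfering bidders.

Using independent coins, add further bidders of $W$ to $R_W$ so that every membership probability becomes exactly $p$. This multiplies the indicators of non-membership by independent indicators, so (3) is preserved.

Run Algorithm 1 on the enlarged set. It uses at most $c/(\ell-2)$ channels. The enlarged set has expected size $pF$, since all $y_v=1$. By Lemma 3, at most $\xi c$ of its members remain unserved in expectation.

Call $W$ *bad* if more than $\eta c/(3\ell)$ of these members remain unserved. By Markov's inequality, this has probability at most $1/(e(16\ell^2+1))$. The event depends only on the draws in windows that meet $W$, the choices of bidders in $W$, and the coins used for $W$ itself.

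A window meets at most $4\ell$ windows, so each bad event shares variables with at most $16\ell^2$ others. There are at most $\ell n$ nonempty windows. By the Moser–Tardos theorem, we find an outcome with no bad window in expected polynomial time.

In each window, give every remaining member of $R_W$ a separate extra channel. Windows of the same shift reuse the same channels, both for splicing and for this last step. Every bidder is now served, and a bidder with several channels keeps one. The number of channels is at most
$$\ell\Big(T+\frac c{\ell-2}+\frac{\eta c}{3\ell}\Big)\le\frac{\ell\kappa^*c}{\ell-2}+\ell+\frac{\eta c}3\le(\kappa^*+\eta)c.$$
Since $\kappa^*+\eta<2$, this is less than $2\chi$ and at most $(\kappa^*+\eta)\chi_f+2$.

**Case 2: $c<c_2$.** Each half-open unit grid square lies in a window, so it holds at most $kc_2$ bidders. The maximum degree, and hence $\chi$, is bounded by a constant.

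Consider the strips $\mathbb R\times[2j,2j+3)$ for $j\in\mathbb Z$. Within a strip, each column of width $1$ holds a bounded number of bidders, and these interfere only with bidders in the same or adjacent columns. Dynamic programming therefore gives an optimal coloring $f_j$ of strip $j$, with colors in $\{0,\dots,\chi-1\}$.

If $f_j(v)\ne0$ for some strip $j$ that contains $v$, give $v$ the channel $(j\bmod2,\ f_j(v))$ for one such $j$. Give all other bidders channel $0$.

Different strips of equal parity do not interfere, so the nonzero channels are feasible. Any two interfering bidders lie in a common strip, where one of them has a nonzero color. So channel $0$ is feasible too. We use at most $2\chi-1$ channels, and this is at most a constant $C_\eta\ge2$.

Finally, the second bound of the theorem keeps the ratio away from $2$ for all large $\chi$. The first bound does so for the finitely many remaining values of $\chi$. □

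## 6. LIMITS OF SPLICING

We now show that Lemma 3 is tight for disks, and identify what separates disks from polygons. Let $O_t$ be the complete graph on $2t$ vertices with a perfect matching removed.

**THEOREM 6.** *Consider disk interference.*

*(a) For every $\beta<2$, no allocation procedure satisfies Lemma 3 with $\beta pc$ channels in place of $2pc$.*

*(b) Fix $t\ge2$. On instances whose conflict graph has no induced $O_t$, Theorems 3 and 5 hold with $\theta=2/3$, with constants that also depend on $t$.*

PROOF. (a) For $c\ge2$, place $2c$ equally spaced bidders on a circle whose diameter lies strictly between $1$ and $1/\cos(\pi/(2c))$. A small perturbation makes the positions rational. Only antipodal bidders can share a channel, so the conflict graph is $O_c$ and $F=2c$.

Include each bidder in $R$ independently with probability $p$. A channel serves two members of $R$ only if they are antipodal, and $R$ contains $p^2c$ antipodal pairs in expectation. So $\beta pc$ channels serve at most $\beta pc+p^2c$ members in expectation. For $p<2-\beta$ and $\xi<p(2-\beta-p)$, this is less than $pF-\xi c$, however large $c$ is.

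(b) Take $M\ge t$ in Algorithm 1. Suppose that the digraph of a group has both arcs $u\to v$ and $v\to u$. Consider the bidders in cells $u$ and $v$ in $t$ rows of the group.

The two bidders of a row do not interfere. The bidder in cell $u$ of any row interferes with the bidder in cell $v$ of every other row. It follows that all $2t$ bidders are distinct. Bidders in the same cell also interfere, so these bidders induce $O_t$, a contradiction.

The digraph of every group thus has no directed cycle with fewer than three vertices, and the proof of Lemma 2 applies to it with $g=3$. The later proofs use Lemma 2 only for the digraphs of groups, so they hold with $\theta=2/3$. □

## 7. CONCLUSION

The fraction $1/7$ in DEAR can be raised above $0.653$ in polynomial time, with a private price and exact truthfulness. A factor $1+\ln2$ more spectrum brings the fraction arbitrarily close to $1$, and the same factor governs our asymptotic bound for coloring unit disk graphs. The constants that come from Ramsey's theorem are very large, so these are worst-case bounds rather than practical algorithms.

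Theorem 6(a) limits the splicing lemma, but it does not limit all mechanisms. We leave open the best polynomial-time ratio for disks, and in particular whether the polygon ratio $0.729$ can be reached on every instance.
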